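# Exact Rates for Regret-Optimal Algorithms on Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casgrain and Kratsios call an optimization algorithm regret-optimal if its path minimizes the sum of its optimality gaps and movement penalties. On non-convex objectives they show that the gaps are summable. We determine exactly how far this can be improved on coercive objectives, for every dimension $d$, every Hölder smoothness $k$ and every penalty comparable to $\|\cdot\|^p$ with $p>1$. For an explicit function $\Phi$, a non-increasing sequence $(b_t)$ is, up to a constant factor, a lower bound for the gaps on some objective if and only if $\sum_t\Phi(b_t)<\infty$. For quadratic penalties and $d\ge2$, the sharp best-iterate rate is $o(1/t)$ below the smoothness $k=2d-2$, $o(1/(t\log^d t))$ at it, and $o(t^{-2k/(k+2d-2)})$ above it. The last iterate has no rate, even on $C^\infty$ objectives.

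## 1 Introduction

We work on $\mathcal X=\mathbb R^d$, with an objective $f:\mathcal X\to\mathbb R$ and a movement penalty $\phi:\mathcal X\to[0,\infty)$.

**Assumption 1.** The objective $f$ is lower semi-continuous and has bounded sublevel sets. Its minimum value is denoted $f_\star$.

**Assumption 2.** The penalty $\phi$ is lower semi-continuous, and $c_\phi\|v\|^p\le\phi(v)\le C_\phi\|v\|^p$ for some $p>1$ and $c_\phi,C_\phi>0$.

Following Casgrain and Kratsios (2021), an *algorithm* started at $x$ is a sequence $\mathbf x=(x_t)_{t\ge0}$ with $x_0=x$. Writing $\Delta x_t=x_{t+1}-x_t$, its *regret* is
$$\mathcal R_\infty(\mathbf x)=\sum_{t\ge1}\big(f(x_t)-f_\star+\phi(\Delta x_{t-1})\big).$$
The minimizers of the regret form the set $\mathcal P^\infty_x$ of *regret-optimal* algorithms. They may use full knowledge of $f$. Their progress is measured by the running cost
$$a_t=f(x_t)-f_\star+\phi(\Delta x_t).$$

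For strictly convex differentiable $f$ and quadratic $\phi$, Casgrain and Kratsios obtain $a_t=O(t^{-2})$ (their Theorem 15). Without convexity they obtain $\sum_ta_t<\infty$. Hence $a_t=o(1)$, and $a_t=o(1/t)$ if the sequence is monotone (their Corollary 3).

The non-convex bound holds for any path of finite regret, so it is natural to ask what optimality adds. An optimal path cannot linger in a low region that it could cross more quickly. To delay it, the objective must contain a labyrinth whose walls are too expensive to cross. Smoothness forces high walls to be thick, and the dimension limits how many thick walls fit into a bounded set. We compute this trade-off exactly.

### Summary of Main Contributions

Section 2 shows that every regret-optimal algorithm satisfies $\sum_t\Phi(a_t)<\infty$, where $\Phi$ depends only on $d$, $k$ and $p$. Section 3 proves the converse: every non-increasing sequence allowed by this condition is forced by some objective. The two results match for all parameters, including the logarithmic factor at the critical smoothness. Table 1 lists the resulting rates. Section 4 shows that no amount of smoothness improves the last-iterate bound $o(1)$, and corrects an existence statement of Casgrain and Kratsios.

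### 1.1 Related Work

The control problem is that of Casgrain and Kratsios (2021), who build on variational accounts of acceleration such as Wibisono et al. (2016). We know of no earlier improvement of their non-convex bound, and of no lower bound for it.

The closest results come from weak KAM theory, since for quadratic $\phi$ the regret is a discrete action with Lagrangian $\frac12\|v\|^2+f(x)$. The threshold $2d-2$ is known there:

- For $d\ge3$, Mather (2004) constructed potentials of any smoothness below it whose quotient Aubry set is an interval.
- Sorrentino (2008) showed that this quotient is totally disconnected at and above the threshold.
- Fathi, Figalli and Rifford (2009, Theorem 1.2) showed that for $C^{k-1,1}$ potentials it has zero Hausdorff measure in dimension $2d/(k+2)$.

These results measure the set of minimizers of $f$ and do not bound the time needed to approach it. In our examples that set is a single point. The recent rates of Ni (2026) and Chen and Zhu (2026) concern value functions, mainly under hyperbolicity assumptions.

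Our tools come from the Morse–Sard literature. Replacing a smooth function by polynomials on small cubes is the method of Yomdin (1983). Lemma 7 is a quantitative relative of a lemma of Ferry (1976), which Fathi, Figalli and Rifford also use, and of the gap conditions on critical values in Bates and Norton (1996). The curve in our lower bound is a variable-depth version of that of Osgood (1903). Building a smooth function around such a curve goes back to Whitney (1935) and, for potentials, to Mather (2004).

### 1.2 Notation, Definitions and Conventions

Let $\mathcal F^0$ be the class of all objectives satisfying Assumption 1. For real $k>0$, put $\bar k=\lceil k\rceil-1$. The class $\mathcal F^k$ consists of those $f\in\mathcal F^0\cap C^{\bar k}$ whose derivatives of order $\bar k$ are locally $(k-\bar k)$-Hölder. For example, $\mathcal F^2$ requires a locally Lipschitz gradient. Set
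$$\kappa=\max(k,p),\qquad s=\frac1p+\frac{d-1}{\kappa},\qquad q=1+\kappa\Big(1-\frac1p\Big).$$
Then $p\le q\le\kappa$ and $\kappa(1-s)=q-d$. Define $\Phi(0)=0$ and
$$\Phi(a)=\begin{cases}a^s,& s<1,\\ a\log^d(e^d+1/a),& s=1,\\ a,& s>1,\end{cases}\qquad\quad \omega_t=\begin{cases}t^{-1/s},& s<1,\\ 1/(t\log^dt),& s=1,\\ 1/t,& s>1.\end{cases}$$
The function $\Phi$ is increasing and $\Phi(\omega_t)\asymp1/t$. Moreover,
$$\lambda\Phi(a)\le\Phi(\lambda a)\le C\lambda^{\min(s,1/2)}\Phi(a)\qquad(0<\lambda\le1).\tag{1}$$

The letters $c,C$ denote positive constants that may change between occurrences. They never depend on the iteration or on the scale under consideration. We write $\asymp$ for equality up to such constants. Proofs are in the appendices.

## 2 Upper Bounds

**Theorem 1.** *Let $k\ge0$, $f\in\mathcal F^k$ and $x\in\mathcal X$. Every $\mathbf x\in\mathcal P_x^\infty$ satisfies*
$$\sum_{t\ge0}\Phi(a_t)<\infty.$$

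This strictly improves on summability whenever $s\le1$. For $s<1$ it also gives the path finite $ps$-variation, where finite $p$-variation was known.

The exponent has a simple origin. In a cube of side $r$, the objective is within $O(r^k)$ of a polynomial, and sublevel sets of polynomials contain no long labyrinths. An optimal path therefore spends $O(r^{1-k/p})$ iterations in the cube with running cost about $r^k$. There are $O(r^{-d})$ cubes, which gives $O(r^{-ks})$ iterations in total. The proof shows in addition that different scales compete for the same volume. At $s=1$, an isoperimetric inequality applied across scales supplies the factor $\log^d$.

## 3 Matching Lower Bounds

**Theorem 2.** *Fix $d\ge1$, $k\ge0$ and $\phi$. Let $(b_t)$ be positive and non-increasing, with $\sum_t\Phi(b_t)<\infty$. There are $f\in\mathcal F^k$ with a unique minimizer, $x\in\mathcal X$ and $c>0$ such that every $\mathbf x\in\mathcal P^\infty_x$ satisfies*
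$$f(x_t)-f_\star\ge c\,b_t\qquad\text{for all }t\ge0.$$

By Theorem 1 and (1), the summability hypothesis is also necessary. The two theorems thus characterize all non-increasing lower bounds, and in particular they fix the worst-case rate.

**Corollary 3.** *For $f\in\mathcal F^k$, every regret-optimal algorithm satisfies $\min_{u\le t}a_u=o(\omega_t)$. Conversely, for every positive sequence $\eta_t\to0$ there are $f\in\mathcal F^k$ and $x$ such that every $\mathbf x\in\mathcal P_x^\infty$ satisfies*
$$\limsup_{t\to\infty}\frac{\min_{u\le t}f(x_u)-f_\star}{\eta_t\,\omega_t}=\infty.$$

| Dimension | Smoothness | Summable quantity | Sharp best-iterate rate |
|---|---|---|---|
| $d=1$ | any $k$ | $a_t^{1/2}$ | $o(t^{-2})$ |
| $d=2$ | $k\le2$ | $a_t\log^2(1/a_t)$ | $o(1/(t\log^2t))$ |
| $d\ge3$ | $k<2d-2$ | $a_t$ | $o(1/t)$ |
| $d\ge3$ | $k=2d-2$ | $a_t\log^d(1/a_t)$ | $o(1/(t\log^dt))$ |
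| $d\ge2$ | $k>2d-2$ | $a_t^{(k+2d-2)/(2k)}$ | $o(t^{-2k/(k+2d-2)})$ |

*Table 1: Rates on non-convex objectives for quadratic $\phi$.*

For objectives with Lipschitz gradient and quadratic $\phi$, the summability bound of Casgrain and Kratsios is therefore optimal precisely when $d\ge3$. For $d\ge2$, their convex exponent $2$ is approached as $k\to\infty$ but is not attained at any finite $k$. When $(a_t)$ is monotone, the rates in the table replace their $o(1/t)$ for the last iterate.

## 4 The Last Iterate and Stability

Casgrain and Kratsios call an algorithm *$\alpha$-stable* if $\sum_tt^\alpha\|\Delta x_t\|^p<\infty$. The next result shows that, without monotonicity, neither a last-iterate rate nor such stability is available.

**Theorem 4.** *Fix $d\ge1$, $\phi$ and a positive sequence $\eta_t\to0$. There are $f\in\mathcal F^0\cap C^\infty$ and $x\in\mathcal X$ such that:*

1. *every $\mathbf x\in\mathcal P_x^\infty$ satisfies $\limsup_t(f(x_t)-f_\star)/\eta_t=\infty$;*
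2. *for every $\alpha>0$, the regret has no minimizer among the $\alpha$-stable algorithms started at $x$.*

Part 2 shows that the existence claim in Theorem 2 of Casgrain and Kratsios (2021) must be restricted to $\alpha=0$.

## 5 Discussion

Optimality improves on mere finiteness of the regret exactly when $(d-1)/\max(k,p)\le1-1/p$, and Theorems 1 and 2 give the full size of the improvement.

The results have three limitations. The upper bound needs a bounded path, which is why we assume bounded sublevel sets; Casgrain and Kratsios do not. The rates are asymptotic, with constants depending on the objective and the dimension. Finally, our lower bounds hold at every iteration, but we have not arranged for $(a_t)$ to be exactly monotone in the examples.

## Appendix A. Auxiliary Results

### A.1 Cited results

We use the Sobolev inequality $\|g\|_{d/(d-1)}\le C\|\nabla g\|_1$ for compactly supported Lipschitz $g$ on $\mathbb R^d$, with the supremum norm on the left when $d=1$. We also use three published facts.

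**Fact A** (Yomdin and Comte, 2004, Chapter 4). If $P$ is a polynomial of degree at most $n$, then $\{x\in[0,1]^d:P(x)\le0\}$ has at most $C(d,n)$ connected components. Any two points of one component are joined within it by a curve of length at most $C(d,n)$.

**Fact B** (Carbery, Christ and Wright, 1999, Section 2). If $h$ is $C^j$ on an interval, $j\ge1$ and $|h^{(j)}|\ge1$, then $\{|h|\le\theta\}$ has measure at most $C_j\theta^{1/j}$.

**Fact C** (Stein, 1970, Chapter VI, Theorem 2). For every non-empty closed $F\subset\mathbb R^n$ there is a function $\mathrm d_F\asymp\operatorname{dist}(\cdot,F)$, smooth off $F$, with $\|D^j\mathrm d_F\|\le C_j\operatorname{dist}(\cdot,F)^{1-j}$. The constants do not depend on $F$.

### A.2 Shortcuts

From now on $f_\star=0$ and $U_t=\sum_{u\ge t}a_u$. Let $S(x,y)$ be the infimum of $\sum_{i<n}\big(f(y_i)+\phi(\Delta y_i)\big)$ over all finite paths $y_0=x,\dots,y_n=y$. It satisfies the triangle inequality.

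**Lemma 5.** *The set $\mathcal P^\infty_x$ is non-empty. Each of its elements is bounded and has $U_0<\infty$. For $u\le v$ and any minimizer $x^\star$ of $f$, it satisfies*
$$U_u-U_v\le S(x_u,x_v),\qquad U_u\le S(x_u,x^\star).$$

*Proof.* Jumping to $x^\star$ and staying there has finite regret. Paths with no larger regret stay in a fixed compact set, so a diagonal argument and Fatou's lemma give a minimizer. The horizon is infinite, so a segment of an optimal path may be replaced by a finite path of any length with the same endpoints. Likewise, a tail may be replaced by a path that stops at $x^\star$. Neither replacement can lower the regret. ∎

**Lemma 6.**

1. *If $x,y$ are joined by a curve of length $\ell$ on which $f\le\varepsilon$, where $\varepsilon>0$, then $S(x,y)\le C(\varepsilon^{1-1/p}\ell+\varepsilon)$.*
2. *If $\mathbf x$ is regret-optimal and $f\le\varepsilon$ on the segment $[x_t,x_{t+1}]$, then $a_t\le C\varepsilon$.*
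3. *If $\rho\ge0$ is 1-Lipschitz and $f\le C\rho^\kappa$ on a bounded convex set, then $S(x,y)\le C(\|x-y\|+\rho(x))^q$ on that set.*

*The constants in parts 1 and 2 depend only on $\phi$.*

*Proof.* For part 1, follow the curve in $\lceil\ell\varepsilon^{-1/p}\rceil$ steps of length at most $\varepsilon^{1/p}$.

Part 1 and Lemma 5 give $a_t\le C(\varepsilon^{1-1/p}a_t^{1/p}+\varepsilon)$. Part 2 follows by Young's inequality.

For part 3, put $L=\|x-y\|+\rho(x)$ and apply part 1 to the segment $[x,y]$ with $\varepsilon=CL^\kappa$. Since $L$ is bounded, $L^\kappa\le CL^q$. ∎

## Appendix B. Proofs for Section 2

### B.1 A Sard-type lemma

**Lemma 7.** *Let $q\ge d$ and $q>1$. Let $(x_t,\rho_t,U_t)$ be a bounded sequence in $\mathbb R^d\times(0,\infty)\times\mathbb R$ such that*
$$0\le a_t:=U_t-U_{t+1}\le C\rho_t^q,\qquad |U_u-U_v|\le C(\|x_u-x_v\|+\rho_u+\rho_v)^q.$$
*Then $\sum_ta_t\rho_t^{d-q}<\infty$. If $q=d$, then also $\sum_ta_t\log_+^d(1/\rho_t)<\infty$.*

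*Proof.* **Extension.** Put $h_t(x)=\|x-x_t\|+\rho_t$. After dividing $U$ by a constant, we have $a_t\le\rho_t^q$ and $|U_u-U_v|\le\frac12\max(h_u(x),h_v(x))^q$ for all $x$. Define
$$\varrho=\inf_th_t,\qquad V=\inf_t(U_t+h_t^q).$$
Then $\varrho$ is 1-Lipschitz with bounded sublevel sets, and $|V-U_t|\le h_t^q$ for every $t$.

If $h_t(x)>3h_u(x)$, then $U_t+h_t(x)^q>U_u+h_u(x)^q$. So for any $\varepsilon>0$, the infimum defining $V(x)$ may be restricted to indices with $h_t(x)\le3\varrho(x)+\varepsilon$. Hence $V$ is locally Lipschitz, with $\|\nabla V\|\le C\varrho^{q-1}$ almost everywhere.

For $\lambda\in\mathbb R$ and integers $i\ge0$, set $w_i=4^{-i/q}$ and
$$\psi_\lambda=\varrho^q+|V-\lambda|,\qquad E(\lambda,h)=\{\psi_\lambda\le h\},\qquad Z_i(\lambda)=4^i\int_{E(\lambda,4^{-i})}(\varrho/w_i)^{q-1}dx.$$

**Upper bound on $Z$.** Fix $x$. The set of $\lambda$ with $x\in E(\lambda,4^{-j})$ has measure at most $2\cdot4^{-j}$, and it is empty unless $\varrho(x)\le w_j$. Fubini's theorem and a geometric sum give, for every interval $I$,
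$$\int_I\sum_{j\ge i}Z_j\,d\lambda\le C\operatorname{vol}\Big(\bigcup_{\lambda\in I}E(\lambda,4^{-i})\Big).\tag{2}$$
In particular, $\int_{\mathbb R}\sum_jZ_j\le C\operatorname{vol}\{\varrho\le1\}<\infty$.

**Lower bound on $Z$.** Apply the Sobolev inequality to $(1-4^i\psi_\lambda)_+$. Whenever the set on the left is non-empty, this gives
$$\operatorname{vol}\big(E(\lambda,4^{-i}/2)\big)^{1-1/d}\le Cw_i^{q-1}Z_i(\lambda).\tag{3}$$
For $\lambda\in(U_{t+1},U_t]$, let $N(\lambda)$ be the number of $i\ge0$ with $\rho_t\le w_i/12$. Put $N=0$ outside these intervals.

For $\lambda\in(U_{t+1},U_t]$ we have $\psi_\lambda\le3h_t^q$. So if $i<N(\lambda)$, the set $E(\lambda,4^{-i}/2)$ contains the ball of radius $w_i/12$ about $x_t$. By (3),
$$Z_i\ge c\,w_i^{d-q}\,\mathbf 1\{N>i\}.\tag{4}$$
Take $i=N(\lambda)-1$, for which $w_i\asymp\rho_t$, and integrate in $\lambda$. This proves the first claim, since the terms with $\rho_t>1/12$ are trivially summable.

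**The case $q=d$.** Let $\mathbb E_i$ denote averaging over the intervals $[l,l+1)\,4^{-i-1}$, $l\in\mathbb Z$. Put
$$X_i=\mathbb E_i\sum_{j\ge i}Z_j,\qquad Y_i=\mathbb E_iX_{i+1}.$$
If $\lambda,\lambda'$ lie in one such interval, then $E(\lambda',4^{-i-1})\subset E(\lambda,4^{-i}/2)$. So (2) gives $Y_i(\lambda)\le C4^i\operatorname{vol}E(\lambda,4^{-i}/2)$, and then (3) gives $Z_i\ge cY_i^{1-1/d}$. Together with (4), this yields a constant $c_1>0$ such that
$$X_i\ge Y_i+c_1Y_i^{1-1/d}+c_1\mathbb E_i\mathbf 1\{N>i\}.\tag{5}$$

Choose $\varepsilon\in(0,1]$ with $2^d\varepsilon\le c_1\varepsilon^{1-1/d}$. Fix $n$ and put $N'=\min(N,n)$. We prove by downward induction that $X_i\ge\varepsilon\,\mathbb E_i[(N'-i)_+^d]$. The case $i=n$ is trivial.

For the inductive step let $M=(N'-i-1)_+$. The hypothesis gives $Y_i\ge\varepsilon\,\mathbb E_i[M^d]$. Jensen's inequality then gives $Y_i^{1-1/d}\ge\varepsilon^{1-1/d}\,\mathbb E_i[M^{d-1}]$. By (5),
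$$X_i\ge\varepsilon\,\mathbb E_i\big[M^d+2^dM^{d-1}+\mathbf 1\{N'>i\}\big]\ge\varepsilon\,\mathbb E_i\big[(N'-i)_+^d\big].$$
Integrating at $i=0$ and letting $n\to\infty$ gives $\int N^d<\infty$. Since $N\ge c\log(1/\rho_t)-C$ on $(U_{t+1},U_t]$, the second claim follows. ∎

### B.2 Proof of Theorem 1

If $s>1$, the claim is contained in Lemma 5. So assume $s\le1$, that is, $q\ge d$. If some $a_t$ vanishes, then $x_t$ is a minimizer and $U_t=0$. We may therefore assume that all $a_t$ are positive.

**The case $k\le p$.** Here $q=p$ and $s=d/p$. A single jump gives $U_u-U_v\le a_u+C\|x_u-x_v\|^p$ for $u\le v$. Lemma 7 with $\rho_t=a_t^{1/p}$ proves the theorem.

**The case $k>p$.** Now $\kappa=k$ and $\bar k\ge1$. Let $K$ be a closed cube with integer vertices that contains the path.

*Step 1: a local scale.* Define
$$\rho_0(x)=\max_{0\le j\le\bar k}\ \max_{\|e\|=1}|\partial_e^jf(x)|^{1/(k-j)},\qquad \rho(x)=\min_{y\in K}\big(\rho_0(y)+\|x-y\|\big).$$
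For $x,y\in K$, Taylor's theorem gives
$$|\partial^j_ef(y)-\partial_e^jf(x)|\le C\sum_{i=1}^{\bar k-j}\rho_0(x)^{k-j-i}\|y-x\|^i+C\|y-x\|^{k-j}.\tag{6}$$
Hence $\rho_0(y)\le C(\rho_0(x)+\|x-y\|)$, so the 1-Lipschitz function $\rho$ satisfies $\rho\le\rho_0\le C\rho$ on $K$. In particular, $f\le C\rho^k$ and $\|\nabla f\|\le C\rho^{k-1}$ there.

By Lemma 6(2),
$$a_t\le C(\rho(x_t)+\|\Delta x_t\|)^k\le C\rho(x_t)^k+Ca_t^{k/p}.$$
Since $k>p$ and $a_t\to0$, we may discard finitely many iterates and assume
$$a_t\le\min\big(1,\,C\rho(x_t)^k\big).\tag{7}$$

*Step 2: time spent in one cube.* For dyadic $r\le1$, say that $t$ has *level* $r$ if $(r/2)^k<a_t\le r^k$. Let $Q\subset K$ be a dyadic cube of side $r$. We claim that at most $Cr^{q-k}$ times of level $r$ have $x_t\in Q$.

Let $P$ be the Taylor polynomial of degree $\bar k$ at the centre of $Q$, so that $|f-P|\le C_1r^k$ on $Q$. The set $\{x\in Q:P(x)\le(1+C_1)r^k\}$ contains the iterates in question, and $f\le Cr^k$ on it. By Fact A it has at most $C$ components, each of inner diameter at most $Cr$.

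If $u\le v$ and $x_u,x_v$ lie in one component, Lemmas 5 and 6(1) give $U_u-U_v\le Cr^q$. Each component thus accounts for at most $1+Cr^{q-k}$ times of level $r$. As $q\le k$, the claim follows.

*Step 3: counting cubes.* Consider the maximal dyadic cubes $W\subset K$ whose side $w$ is at most $c_0\min_W\rho$, where $c_0$ is a small constant. They have disjoint interiors and cover $K\cap\{\rho>0\}$, and $\rho\asymp w$ on $W$.

Take $j,e$ attaining $\rho_0$ at the centre of $W$. If $c_0$ is small enough, (6) gives $|\partial_e^jf|\ge cw^{k-j}$ throughout $W$. Consequently
$$\operatorname{vol}\{x\in W:f(x)\le\theta w^k\}\le C\theta^{1/\bar k}w^d\qquad(\theta>0).$$
For $j\ge1$, this follows from Fact B on lines parallel to $e$. For $j=0$, the set is empty unless $\theta\ge c$.

Suppose a dyadic cube $Q\subset W$ of side $r$ contains an iterate of level $r$. The gradient bound gives $f\le C(r/w)w^k$ on $Q$. There are therefore at most $C(r/w)^{1/\bar k}(w/r)^d$ such cubes. Step 2 and the identity $ks=k-q+d$ give
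$$\sum_{t\text{ of level }r,\ x_t\in W}a_t^s\le Cw^d(r/w)^{1/\bar k}.\tag{8}$$
By (7), only levels $r\le Cw$ occur in $W$. For $w<r\le Cw$, inequality (8) follows from Step 2 alone.

*Step 4: summation.* Summing (8) over $r$ and $W$ gives $\sum_ta_t^s\le C\operatorname{vol}K$. This proves the theorem for $s<1$.

Let $s=1$. For $t$ of level $r$ with $x_t\in W$,
$$\Phi(a_t)\le Ca_t\big(1+\log_+^d(w/r)\big)+Ca_t\log_+^d(1/\rho(x_t)).$$
The first term is summable by (8). The second is summable by Lemma 7 with $\rho_t=\rho(x_t)$, whose hypotheses follow from (7), Lemma 5 and Lemma 6(3). ∎

## Appendix C. Proofs for Section 3

We first show that optimal paths can be forced along any sufficiently separated curve. We then construct long curves of this kind.

### C.1 Forcing a path along a track

A *track* is a pair $(\gamma,R)$ on an interval $[0,\Lambda)$, where $\Lambda\le\infty$, with the following properties.

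- The curve $\gamma$ is 1-Lipschitz, takes values in $[0,1]^d$ and has a limit $\gamma(\Lambda)$.
- The width $R$ is positive, Lipschitz and non-increasing, with limit $R(\Lambda)=0$.
- For all $\sigma,\tau$, writing $L=\|\gamma(\sigma)-\gamma(\tau)\|$,
$$H(\sigma,\tau):=\Big|\int_\sigma^\tau R^{q-1}\Big|\le CL\,(L+R(\sigma))^{q-1}.\tag{9}$$

Inequality (9) extends to the endpoint $\Lambda$ by continuity. Put $\Theta(\sigma)=\int_0^\sigma R^{-\kappa/p}$.

**Lemma 8.** *For every track there are $c>0$ and $f\in\mathcal F^\kappa$, with a unique minimizer and $f_\star=0$, such that every $\mathbf x\in\mathcal P^\infty_{\gamma(0)}$ satisfies*
$$f(x_t)\ge cR(\sigma)^\kappa\qquad\text{whenever }t+1\le c\,\Theta(\sigma).$$

*Proof.* Let $\delta\in(0,1/2]$ be small. Multiplying $R$ by a factor below one preserves (9) with the same constant, and affects only the constant in the conclusion. So assume that $R\le1$ and that $R$ is $\delta$-Lipschitz. Until $\delta$ is fixed in Step 4, all constants are independent of it.

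*Step 1: the objective.* Let $F=\{(\gamma(\sigma),\delta R(\sigma)):\sigma\in[0,\Lambda]\}$, a compact subset of $\mathbb R^{d+1}$. Define
$$\rho(x)=\operatorname{dist}((x,0),F),\qquad f(x)=\mathrm d_F(x,0)^\kappa.$$
By Fact C, $f\asymp\rho^\kappa$. So $f$ is coercive and vanishes only at $\gamma(\Lambda)$. Away from that point, $\|D^jf\|\le C_j\rho^{\kappa-j}$.

It follows that $f\in\mathcal F^\kappa$. The derivatives of order at most $\bar\kappa=\lceil\kappa\rceil-1$ extend by zero at $\gamma(\Lambda)$. The Hölder estimate between $x$ and $y$ follows from the bound with $j=\bar\kappa+1$ if $\|x-y\|\le\rho(x)/2$, and from the bound with $j=\bar\kappa$ otherwise.

Optimal paths from $\gamma(0)$ have regret at most $\phi(\gamma(\Lambda)-\gamma(0))$. They therefore stay in a ball independent of $\delta$, and we work in that ball. Let $\sigma(x)$ be the parameter of a point of $F$ nearest to $(x,0)$. Both $\|x-\gamma(\sigma(x))\|$ and $\delta R(\sigma(x))$ are at most $\rho(x)$.

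*Step 2: following the track is cheap.* We claim that
$$S(x,y)\le C\big(\rho(x)^q+\rho(y)^q+\delta^{q-1}H(\sigma(x),\sigma(y))\big).\tag{10}$$
By Lemma 6(3), moving from $x$ to $\gamma(\sigma(x))$ and from $\gamma(\sigma(y))$ to $y$ costs at most $C(\rho(x)^q+\rho(y)^q)$.

Cut the parameter interval between $\sigma(x)$ and $\sigma(y)$, from left to right, into pieces $[\tau,\tau+\delta R(\tau)]$. Crossing one piece in either direction costs at most $C(\delta R(\tau))^q$. For a complete piece this is at most $C\delta^{q-1}$ times the integral of $R^{q-1}$ over it. For the last, incomplete piece it is at most $C(\rho(x)^q+\rho(y)^q)$. An endpoint at $\Lambda$ is handled by a limit, using Lemma 6(3) again. This proves (10).

*Step 3: blocks.* Let $u_0=0$, and let $u_{n+1}$ be the first $t>u_n$ with $\|x_t-x_{u_n}\|\ge\rho(x_{u_n})/2$. This time exists because $\rho(x_t)\to0$. Put
$$y_n=x_{u_n},\qquad\sigma_n=\sigma(y_n),\qquad\ell_n=\|y_{n+1}-y_n\|.$$
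Then $\sigma_n\to\Lambda$, and both $\rho(y_n)$ and $\rho(y_{n+1})$ are at most $3\ell_n$. Hence $\|\gamma(\sigma_n)-\gamma(\sigma_{n+1})\|\le7\ell_n$, and (9) gives
$$H(\sigma_n,\sigma_{n+1})\le C(\ell_n+R(\sigma_n))^q.\tag{11}$$
We also have
$$U_{u_n}-U_{u_{n+1}}\asymp\ell_n^q.\tag{12}$$
The upper bound follows from Lemmas 5 and 6(3). For the lower bound, note that $\rho(x_t)\ge\rho(y_n)/2$ for $u_n\le t<u_{n+1}$. Young's inequality gives $a_t\ge c\rho(y_n)^{q-1}\|\Delta x_t\|$ at these times, which suffices if $\ell_n\le\rho(y_n)$. If $\ell_n>\rho(y_n)$, the last step of the block has length at least $\ell_n/2$ and costs at least $c\ell_n^p\ge c\ell_n^q$.

*Step 4: the path stays on the track.* Call $n$ *low* if $\ell_n<R(\sigma_n)$, and *high* otherwise. Add a low index $-1$ with $\sigma_{-1}=0$. Every low index satisfies
$$H(\sigma_n,\sigma_{n+1})\le CR(\sigma_n)^q,\qquad\rho(y_{n+1})\le3R(\sigma_n).$$
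For $n=-1$, this follows from $\rho(y_0)\le\delta R(0)$ and (9).

If all indices in $[i,j)$ are high, then Lemma 5 and (10)–(12) give
$$\sum_{n=i}^{j-1}\ell_n^q\le C\big(\rho(y_i)^q+\rho(y_j)^q\big)+C\delta^{q-1}\sum_{n=i}^{j-1}\ell_n^q.$$
For small $\delta$, the last term can be absorbed on the left.

Let $n$ be low, and let $n'$ be the next low index. If there is none, put $n'=\infty$ and $\sigma_\infty=\Lambda$. The last two displays and (11) give
$$H(\sigma_n,\sigma_j)\le C\big(R(\sigma_n)^q+R(\sigma_{n'})^q\big)\qquad(n\le j\le n').$$
Since $R$ is $\delta$-Lipschitz, $|R(\sigma)^q-R(\tau)^q|\le q\delta H(\sigma,\tau)$. Fix $\delta$ sufficiently small. Taking $j=n'$ shows that $R(\sigma_{n'})\le2R(\sigma_n)$. Then, for all $n\le j\le n'$,
$$\tfrac12R(\sigma_n)\le R(\sigma_j)\le2R(\sigma_n),\qquad|\sigma_j-\sigma_n|\le CR(\sigma_n).\tag{13}$$
In particular, $n'$ is finite.

*Step 5: counting iterations.* Let $n\ge0$ be low and put $T=u_{n+1}-u_n$. Here $\ell_n\ge\delta R(\sigma_n)/2>0$. By Hölder's inequality, movement in this block costs at least $c\ell_n^pT^{1-p}$. Comparing with (12) gives
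$$T\ge c\ell_n^{1-\kappa/p}\ge cR(\sigma_n)^{1-\kappa/p}.$$
With (13), this yields $|\Theta(\sigma_j)-\Theta(\sigma_n)|\le CT$ for $n\le j\le n'$. The index $-1$ contributes only a constant. Summing over the low indices below $j$ gives $\Theta(\sigma_j)\le C(1+u_j)$.

Finally, let $u_j\le t<u_{j+1}$. Then $f(x_t)\ge c\rho(y_j)^\kappa\ge cR(\sigma_j)^\kappa$. If $t+1\le c\,\Theta(\sigma)$ with $c$ small, then $\sigma_j\le\sigma$, and so $R(\sigma_j)\ge R(\sigma)$. ∎

### C.2 Long tracks

Put $\nu=\min(d,q)$. For $m\ge1$, define $e_m$ and $r_m$ by
$$e_m=\begin{cases}1,&q<d,\\ m^{-d},&q=d,\\ 3^{-m(q/d-1)},&q>d,\end{cases}\qquad\quad 3^{-m/\nu}r_m^{q-1}=3^{-m}e_m.\tag{14}$$
Thus $r_m=3^{-m/\nu}$ if $q\ne d$, and $r_m=3^{-m/d}m^{-d/(d-1)}$ if $q=d$. In all three cases,
$$\Phi(r_m^\kappa)\asymp r_m^\kappa/e_m.\tag{15}$$

**Lemma 9.** *For every summable sequence $v_m\ge0$ there are a track and parameters $\tau_m$ such that, for all large $m$,*
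$$R(\tau_m)=r_m,\qquad\Theta(\tau_{m+1})\ge c\,v_m/\Phi(r_m^\kappa).$$

*Proof. Step 1: a tree.* We may assume $v_m\ge m^{-2}$. For a sufficiently large $m_0\ge4$, there are integers $N_m\ge3^mv_m$ with $\sum_{m\ge m_0}N_m3^{-m}=1$. To obtain them, round up and then add a ternary expansion of the deficit.

Tile $[0,1)$ from left to right with $N_{m_0}$ intervals of length $3^{-m_0}$, then $N_{m_0+1}$ intervals of length $3^{-m_0-1}$, and so on. These triadic intervals are the *leaves*. A *node* is a triadic interval containing a leaf. Each internal node has three children. Write $n(I)$ for the depth of a node $I$, and $m(I)$ for the least depth of its leaves. For internal $I$, set
$$\theta(I)=\begin{cases}\frac12(1-3^{1-d/q}),&q<d,\\ 1/m(I),&q=d,\\ \frac14\,3^{-(m(I)-n(I))(1/d-1/q)},&q>d.\end{cases}$$
If $q\ge d$, then for every leaf $J$,
$$\sum_{I\supsetneq J}\theta(I)\le C.\tag{16}$$
To see this, let $J$ have depth $m$. An ancestor $I$ either has $m(I)\ge m-1$ or contains all leaves of depth $m(I)+1$. In the second case $3^{-n(I)}\ge(m(I)+1)^{-2}$, so $m(I)\ge3^{n(I)/2}-1$. Each kind of ancestor contributes a bounded sum.

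*Step 2: boxes.* Each node receives a box, with an entry and an exit at opposite corners. The root receives $[0,1]^d$, with entry $0$.

For an internal node $I$, cut its box along coordinate $1+(n(I)\bmod d)$ into three equal boxes separated by two gaps. Each gap has thickness $g(I)$, equal to $\theta(I)$ times the side being cut. Assign the three boxes to the children in order, starting from the entry side. The first child inherits the entry of $I$. From the exit of each of the first two children, a segment crosses the gap perpendicularly and ends at the entry of the next child. These two segments are the *connectors* of $I$. The exit of the third child is then the exit of $I$.

All sides of the box of $I$ are comparable to $3^{-n(I)/\nu}$. For $q<d$ this follows from $(1-2\theta)/3=3^{-d/q}$. For $q\ge d$ it follows from (16) and $\theta\le1/4$. In every case, therefore,
$$g(I)^q\asymp3^{-n(I)}e_{m(I)}.\tag{17}$$

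*Step 3: the curve and its width.* Let $\gamma$ traverse, in order and at unit speed, the entry-to-exit diagonals of the leaf boxes and the connectors between them. It converges to $(1,\dots,1)$. Let $\tau_m$ be the parameter at which it enters the first leaf of depth $m$. Set $R(\tau_m)=r_m$ and interpolate linearly.

We have $\tau_{m+1}-\tau_m\ge cN_m3^{-m/\nu}\ge cr_m$, so $R$ is Lipschitz. Using (14), (15) and $q-1+\kappa/p=\kappa$,
$$\Theta(\tau_{m+1})\ge cN_m3^{-m/\nu}r_m^{-\kappa/p}=cN_m3^{-m}e_mr_m^{-\kappa}\ge c\,v_m/\Phi(r_m^\kappa).$$
It remains to verify (9).

*Step 4: the weight of a box.* Let $\gamma_I$ be the part of the curve from the entry to the exit of $I$. We claim that, for internal $I$,
$$\int_{\gamma_I}R^{q-1}\le Cg(I)^q,\qquad\sup_{\gamma_I}R\le Cg(I).\tag{18}$$
The second bound follows from (17), since $R\le r_{m(I)}$ on $\gamma_I$ and $r_m^q\le3^{-m}e_m$.

For the first bound, the diagonal of a leaf of depth $m$ contributes at most $C3^{-m}e_m$. Now take an internal node $I'\subseteq I$ of depth $n$. On its connectors, $R\le r_{n(J)}$ for every leaf $J$ of its first child. Average these bounds with the weights $3^{n+1-n(J)}$, which sum to one. By (14), the connectors of $I'$ contribute at most
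$$C\sum_J\theta(I')\,3^{-(n(J)-n)(1-1/\nu)}\cdot3^{-n(J)}e_{n(J)}.$$
For a fixed leaf $J$, the factors $\theta(I')3^{-(n(J)-n)(1-1/\nu)}$ have a bounded sum over its ancestors $I'$. For $q<d$ this holds because $\nu>1$, and otherwise it follows from (16). The integral in (18) is thus at most
$$C\sum_{\text{leaves }J\subset I}3^{-n(J)}e_{n(J)}\le C3^{-n(I)}e_{m(I)}\le Cg(I)^q.$$

*Step 5: separation.* Let $\gamma_I^+$ consist of $\gamma_I$ and the connectors immediately before and after it, where these exist. Each of those two connectors meets the box of $I$ at a corner. It is perpendicular to a hyperplane through that corner which separates it from the box. Nearest-point projection onto the box therefore collapses it to that corner.

Let $A$ be the arc between two parameters $\sigma,\tau<\Lambda$, and put $L=\|\gamma(\sigma)-\gamma(\tau)\|$. We use the following observation.

> If $A\subset\gamma_I^+$, then $A$ meets each connector of $I$ in length at most $L$. If $I$ is a leaf, the same holds for its diagonal.

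Indeed, projection does not increase distances, so we may assume $A\subset\gamma_I$. For a leaf, $A$ is then a segment. For an internal node, the endpoints of $A$ differ in the cut coordinate by at least the length in question.

Take a deepest node $I$ with $A\subset\gamma_I^+$. Outside $\gamma_I$, the arc consists of at most two pieces of connectors. These belong to ancestors $I'$ of $I$, and $\gamma_I^+\subset\gamma_{I'}^+$, so each piece has length at most $L$.

If $I$ is a leaf, then $|\sigma-\tau|\le3L$. Inequality (9) follows because $R$ is Lipschitz.

If $I$ is internal, then $A$ contains a whole connector of $I$, since otherwise $A\subset\gamma_J^+$ for some child $J$. Hence $g(I)\le L$. By (18) and the Lipschitz property, $R\le CL$ on all of $A$. The part in $\gamma_I$ and the two outer pieces each contribute at most $CL^q$ to $H(\sigma,\tau)$, which gives (9). ∎

### C.3 Proof of Theorem 2

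Put $\varepsilon_m=r_m^\kappa$ and $n_m=\#\{t:b_t>\varepsilon_m\}$. The sequence $\varepsilon_m$ decreases geometrically, and $\varepsilon_{m+1}\asymp\varepsilon_m$. By (1),
$$\sum_mn_m\Phi(\varepsilon_m)=\sum_t\ \sum_{m:\,\varepsilon_m<b_t}\Phi(\varepsilon_m)\le C\sum_t\Phi(b_t)<\infty.$$
Choose a summable sequence $(v_m)$ with $v_m/(n_m\Phi(\varepsilon_m))\to\infty$. Lemma 9 gives a track with $\Theta(\tau_{m+1})/n_m\to\infty$. Lemma 8 then gives $f\in\mathcal F^\kappa\subset\mathcal F^k$ such that, for all large $m$, every optimal path from $\gamma(0)$ satisfies
$$f(x_t)\ge c\,\varepsilon_{m-1}\qquad(t<n_m).$$
For large $t$, choose $m$ with $\varepsilon_m<b_t\le\varepsilon_{m-1}$. Since $b$ is non-increasing, $t<n_m$, and so $f(x_t)\ge cb_t$. The finitely many remaining times are covered by one fixed large $m$, after decreasing $c$. ∎

### C.4 Proof of Corollary 3

The sequence $\Phi(\min_{u\le t}a_u)$ is non-increasing, and it is summable by Theorem 1. It is therefore $o(1/t)$. The first claim follows from (1) and $\Phi(\omega_t)\asymp1/t$.

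For the converse, choose $3\le t_1<t_2<\cdots$ with $\eta_{t_j}\le4^{-j}$, and put $t_0=-1$. Set $b_t=2^{-j}\omega_{t_j}$ for $t_{j-1}<t\le t_j$. This sequence is non-increasing, and $\sum_t\Phi(b_t)<\infty$ by (1). For the objective of Theorem 2, the ratio in the corollary is at least $c2^j$ at time $t_j$. ∎

## Appendix D. Proof of Theorem 4

**The objective.** Let $\chi\ge0$ be smooth, supported in $[1/2,4]$ and equal to $1$ on $[1,2]$, with $\sum_{j\in\mathbb Z}\chi(4^jr)=1$ for $r>0$. Define
$$f(x)=\sum_{j\in\mathbb Z}\beta_j\,\chi(4^j\|x\|),$$
where $\beta_j=\delta4^{-pj}$ for $j<0$ and $0<\beta_j\le\delta2^{-j^2}$ for $j\ge0$. This function is smooth and coercive, vanishes only at $0$, and satisfies $f(x)\le C\delta\|x\|^p$. The constants below do not depend on the choice of the $\beta_j$.

Start from a point with $\|x_0\|=2$. Lemmas 5 and 6(1), applied to the segment $[x_t,0]$, give $U_t\le C\delta^{1-1/p}\|x_t\|^p$. Fix $\delta$ so small that $\|\Delta x_t\|\le\|x_t\|/10$ always holds.

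**Part 1.** For $j\ge0$, let $t_j$ be the first time with $\|x_t\|\le1.8\cdot4^{-j}$. It exists because $x_t\to0$. The bound on the steps gives $\|x_{t_j}\|\ge1.62\cdot4^{-j}$, so $f(x_{t_j})=\beta_j$.

Whenever $4^j\|x_t\|\in[1.2,1.8]$, we have $f=\beta_j$ on $[x_t,x_{t+1}]$. Lemma 6(2) then gives $\|\Delta x_t\|\le C\beta_j^{1/p}$. By time $t_{j+1}$, such steps must have taken $4^j\|x_t\|$ from at least $1.62$ to below $1.2$. Hence
$$t_{j+1}\ge c\,4^{-j}\beta_j^{-1/p}.$$

Take $\beta_j=\delta2^{-j^2}$ for odd $j\ge1$. For even $j\ge0$, take $\beta_j$ so small that $\eta_t\le\beta_{j+1}/(j+1)$ for all $t\ge c\,4^{-j}\beta_j^{-1/p}$. Then $f(x_{t_j})\ge j\,\eta_{t_j}$ for every odd $j$, which proves part 1.

**Part 2.** We may assume from the start that $\eta_t\ge1/\log(t+2)$. Deleting the iterate $x_t$ cannot lower the regret, so
$$f(x_t)\le\phi(x_{t+1}-x_{t-1})\le C\big(\|\Delta x_{t-1}\|^p+\|\Delta x_t\|^p\big).$$
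By part 1, no regret-optimal algorithm is $\alpha$-stable for any $\alpha>0$.

On the other hand, following an optimal path until time $t$ and then jumping to $0$ gives an $\alpha$-stable algorithm. Its regret exceeds the optimum by at most $\phi(-x_t)$, which tends to zero. The infimum over $\alpha$-stable algorithms therefore equals the unconstrained minimum, and it is not attained. ∎
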